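\documentclass[10pt]{article}
\usepackage[letterpaper,margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\Halmos}{\mbox{\quad$\square$}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1]{\par\medskip\noindent\textit{#1}\enskip\ignorespaces}{\par\medskip}

\title{The Price of Risk Aversion in Decision-Focused Learning:\\ Tight Limits for the CVaR of Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
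In predict-then-optimize problems, a model predicts the $d$ cost coefficients of a combinatorial problem and a solver turns the prediction into a decision. Recent work trains such point predictions to minimize the Conditional Value-at-Risk (CVaR) of regret at a level $\alpha$. We determine what this can guarantee. Least squares ignores risk, and its decisions are within a factor $1/(1-\alpha)$ of the optimal tail regret. We prove that, for every $\alpha$, this factor is exactly the best possible. On shortest-path problems with 0/1 costs, no convex training loss improves it, even with $d^{1+\delta}$ outputs for some $\delta(\alpha)>0$ and with unlimited computation at inference time. This result needs no complexity assumption. We then show that the same factor is the exact approximation threshold for all polynomial-time algorithms, unless $\mathrm{P}=\mathrm{NP}$. Finally, we determine how much a model must predict to do better. For bounded regret and a fixed additive tolerance, the number of outputs needed for a factor $R$ is $d^{\Theta(\kappa)}$, where $\kappa=\log\frac{1}{1-\alpha}/\log(2R)$.
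\end{abstract}

\section{Introduction}\label{sec:intro}

Routes, schedules and assignments must often be chosen before their costs are known. In the predict-then-optimize approach, a model estimates the $d$ cost coefficients from contextual features, and a deterministic solver optimizes against the estimate. For a decision-maker who cares about expected regret, this architecture loses nothing: the conditional mean of the costs determines an optimal decision, and least squares recovers that mean. \emph{Decision-focused learning} (DFL) keeps the architecture and replaces the squared error by a loss that reflects the decision, such as SPO+~\citep{EG22}.

A risk-averse decision-maker cares about the occasions on which regret is largest. \citet{Mandi26} measure these by the Conditional Value-at-Risk (CVaR) of regret at a level $\alpha$. Their method, RESTRO, minimizes a smoothed CVaR of the SPO+ loss and leaves inference untouched. They ask whether point predictions and a deterministic solver are enough for risk-sensitive decisions. They support a positive answer with experiments and with a bound on the tail regret in terms of the training objective.

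That bound does not compare the trained decision with the best available one. This leaves the question: \emph{how close to the optimal tail regret can training bring a point prediction, and how much more must a model predict to do better?}

We answer both parts in the worst case. The obstacle is dependence between costs. Two routes can have the same mean regret, although one loses the same amount every day and the other incurs all of its regret on a few days. A convex loss with $m$ outputs tests optimality through only $m$ linear measurements of the cost distribution. We construct networks in which a safe route can be hidden from any such measurements, while the trained route is as risky as its mean allows.

We make the following contributions.
\begin{itemize}
\item We prove that no convex loss for point predictions guarantees a better factor than the $1/(1-\alpha)$ of least squares, whatever solver is applied to the prediction (Theorem~\ref{thm:point}). In particular, this covers every convex DFL loss combined with CVaR reweighting.
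\item We prove that beating $1/(1-\alpha)$ is NP-hard for every fixed $\alpha$, even when the distribution is known (Theorem~\ref{thm:np}). This settles the approximability of the CVaR shortest-path problem, for regret and for cost.
\item We determine the trade-off between the number of outputs, the risk level and the approximation factor, up to constants in the exponent, for bounded regret and a fixed additive tolerance (Theorem~\ref{thm:tradeoff}). Exact consistency is impossible with any polynomial number of outputs (Proposition~\ref{prop:consistency}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} sets up the model and develops the hiding argument. Section~\ref{sec:results} proves the three theorems, and Section~\ref{sec:conclusion} discusses their scope.

\section{Related Literature}\label{sec:related}

\paragraph{Decision-focused learning.}
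For expected regret, least squares is Fisher consistent, whereas SPO+ is consistent only under assumptions on the cost distribution~\citep{EG22,HK22}. Risk-sensitive methods either learn a distribution and solve a stochastic program~\citep{Wang25}, or retain point predictions~\citep{Mandi26}. Theorem~\ref{thm:point} limits the second family, and Theorem~\ref{thm:np} limits the efficient members of both.

\paragraph{Prediction dimension of convex surrogates.}
\citet{RA16} and \citet{FFW21} bound the number of outputs of an exactly consistent convex surrogate. They observe that a minimizer stays optimal on an affine set of distributions of small codimension, and we start from the same observation. To refute exact consistency, an arbitrarily small move within that set suffices. To obtain a sharp approximation factor, we must move far within it and still have a probability distribution. \citet{FGV21} derive limits on convex relaxations from statistical query lower bounds, under quantitative assumptions on the range and accuracy of the relaxation. We need no such assumptions. Lemma~\ref{lem:miss} combines hypercontractivity with the trace bound on rank~\citep{Alon09}. It is related to the results of \citet{Malykhin24} on approximating orthonormal systems by low-dimensional subspaces.

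\paragraph{Risk-averse combinatorial optimization.}
Optimizing against the mean scenario is a known approximation for ordered weighted averages of costs~\citep{KZ15}, and for CVaR it gives the factor $1/(1-\alpha)$. \citet{Baak23} study such averages of regret. Their inapproximability results for risk-averse weights require much of the weight to lie on a single scenario. For fixed $\alpha$, \citet{JKZ23} prove strong NP-hardness. We know of no earlier lower bound that matches $1/(1-\alpha)$.

Our reduction uses the recursive substitution of graphs and scenarios of \citet{KZ09}, and complementary sets as in \citet{LY94}. The closest hardness result is that of \citet{CMM25} for $\ell_p$ norms of path costs. A large $\ell_p$ norm can come from very rare scenarios, so it does not imply a large CVaR. We instead fix the mean of every path and bound its probability of having any cost at all.

\section{Methodology}\label{sec:method}

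Section~\ref{subsec:prelim} defines the training methods that we study, and Section~\ref{subsec:motivation} gives two examples. Sections~\ref{subsec:miss} and~\ref{subsec:hide} show how to hide dependence from a convex loss. Logarithms are natural unless a base is shown.

\subsection{Preliminaries: Tail Regret and Training Schemes}\label{subsec:prelim}

A \emph{problem} consists of a feasible set $\W\subseteq\{0,1\}^d$ and a bounded set $\mathcal C\subset\R^d$ of possible cost vectors. The regret of a decision $w$ is
\[
r_w(c)=c^\top w-v^\star(c),\qquad v^\star(c)=\min_{w'\in\W}c^\top w'.
\]
In a shortest-path problem, $d$ is the number of arcs and $\W$ is the set of source--sink paths.

\paragraph{Tail regret.}
Fix $\alpha\in(0,1)$ and write $\tau=1-\alpha$ throughout. We use the representation of \citet{RU02},
\begin{equation}\label{eq:cvar}
\CVaR_\alpha(Z)=\min_{\eta\in\R}\Bigl\{\eta+\frac1\tau\,\E(Z-\eta)_+\Bigr\},
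\end{equation}
where the minimum is attained at any $\alpha$-quantile of $Z$. For $Z\ge0$ it gives
\begin{equation}\label{eq:range}
\E Z\le\CVaR_\alpha(Z)\le\E Z/\tau,\qquad\text{with equality on the right if }\Pr[Z>0]\le\tau .
\end{equation}
For a cost distribution $Q$, let $T_Q(w)$ be the CVaR of $r_w$ under $Q$, and let $\OPT(Q)=\min_wT_Q(w)$.

We think of $Q$ as the distribution of costs given one context. All our lower bounds hold with a single context, where the per-instance and joint-distribution tails of \citet{Mandi26} coincide. Remark~\ref{rem:context} extends our upper bound to both tails when contexts vary.

\paragraph{Training schemes.}
A \emph{scheme with $m$ outputs} consists of a loss $L:\R^m\times\mathcal C\to[0,\infty)$ that is convex in its first argument, and an arbitrary decoder $\psi:\R^m\to\W$. Both may depend on the problem and on $\alpha$, and neither has to be efficiently computable. A decision $a$ is \emph{trained at $Q$} if there are $u_1,u_2,\ldots$ with
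\[
\psi(u_i)=a\ \text{ for all }i,\qquad \E_QL(u_i,c)\to\inf_u\E_QL(u,c).
\]
As is usual in the study of calibration, sequences are used because the infimum need not be attained. A scheme \emph{guarantees the factor $R$} if $T_Q(a)\le R\cdot\OPT(Q)$ whenever $a$ is trained at $Q$. Fisher consistency is the case $R=1$.

Least squares and SPO+ are schemes with $d$ outputs whose decoder is the deterministic solver. CVaR reweighting adds one output. Indeed, dualizing the budget constraint in the entropy-regularized objective of RESTRO, with sharpness $\beta$, gives the loss
\[
L\bigl((\hat c,\eta),c\bigr)=\eta+\frac{1}{\tau\beta}\log\Bigl(1+e^{\beta(\ell_{\mathrm{SPO+}}(\hat c,c)-\eta)}\Bigr).
\]
This loss is convex and nonnegative, and it remains so with any nonnegative convex loss in place of SPO+.

\paragraph{The least-squares baseline.}
A decision $a$ trained by least squares is optimal for the mean cost vector, so it minimizes expected regret. By~\eqref{eq:range}, every $w$ satisfies
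\begin{equation}\label{eq:ls}
T_Q(a)\le\E_Qr_a/\tau\le\E_Qr_w/\tau\le T_Q(w)/\tau .
\end{equation}
Hence least squares guarantees the factor $1/\tau$ on every problem.

\subsection{Motivation: Reweighting and Hidden Dependence}\label{subsec:motivation}

\paragraph{RESTRO guarantees no finite factor.}
Take two parallel routes A and B. Their costs are $(1,0)$ with probability $1-\tau/3$ and $(0,M)$ with probability $\tau/3$. The tail regret is at most $1$ for A, and it is $M/3$ for B. With $u=2(\hat c_A-\hat c_B)$, the SPO+ losses in the two scenarios are $(1-u)_+$ and $(M+u)_+$. Every weighting allowed by the dual of CVaR puts at most a third of its mass on the rare scenario. The RESTRO objective is therefore strictly decreasing on $u\le1$, for every $\beta$, and all its minimizers choose B. Since $M$ is arbitrary, the ratio is unbounded.

\paragraph{What a better loss would have to detect.}
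Now take a trip with two legs and $N$ roads per leg, where each road is delayed by one unit with probability $1/2$. If delays are independent, every route loses $0$, $1$ or $2$ units. If one road on the first leg is delayed exactly when a certain road on the second leg is not, the route that uses both always loses $1$ unit. There are $N^2$ places to hide this dependence, but a point prediction has only $2N$ coordinates. The proof of Theorem~\ref{thm:point} nests this example inside itself until the regret of an ordinary route is almost always zero.

\subsection{Few Measurements Miss Most Parities}\label{subsec:miss}

\paragraph{Notation.}
Let $\Omega=\{-1,1\}^n$ and let $P$ be the uniform distribution on $\Omega$. Norms, densities and expectations of functions on $\Omega$ refer to $P$ unless a subscript says otherwise. The parity of a set $S\subseteq\{1,\ldots,n\}$ is $\chi_S(y)=\prod_{j\in S}y_j$. We use the hypercontractive inequality~\citep[Theorem~9.21]{OD14}: a polynomial $g$ of degree at most $D$ on $\Omega$ satisfies $\|g\|_p\le(p-1)^{D/2}\|g\|_2$ for all $p\ge2$.

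The next lemma makes most parities exactly orthogonal to a given space. The correction is uniformly small, which will keep our densities nonnegative. The number of exceptions is nearly linear in the dimension, and Theorem~\ref{thm:point} depends on this.

\begin{lemma}\label{lem:miss}
Let $V$ be a space of real functions on $\Omega$ of dimension $k\ge1$, let $\gamma\in(0,1)$, and let $D\ge1$. There is a set $\Omega_0\subseteq\Omega$ with $P(\Omega_0)\ge1-\gamma$ and the following property. For all but at most
\[
e^2k\gamma^{-2}\bigl(1+\log(k/\gamma)\bigr)^D
\]
sets $S$ with $|S|\le D$, there is a function $\zeta_S$ with $\|\zeta_S\|_\infty\le\gamma$ such that $\one_{\Omega_0}\chi_S-\zeta_S$ is orthogonal to $V$.
\end{lemma}

\begin{proof}{Proof.}
\emph{Step 1: truncation.}
By Auerbach's lemma, $V$ has a basis $f_1,\ldots,f_k$ with $\|f_i\|_1=1$ in which every $f\in V$ has coefficients of absolute value at most $\|f\|_1$. Put $M=k/\gamma$ and $\Omega_0=\{\sum_i|f_i|\le M\}$. Markov's inequality gives $P(\Omega_0)\ge1-\gamma$. On $\Omega_0$, every $f\in V$ satisfies $|f|\le M\|f\|_1$.

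\emph{Step 2: one function correlates with few parities.}
Let $f\in V$ with $\|f\|_1\le1$. Put $g=\one_{\Omega_0}f$, and let $g'$ be the orthogonal projection of $g$ onto the polynomials of degree at most $D$. Take $p=2+\log M$, with conjugate exponent $p'$. From $\|g\|_1\le1$ and $\|g\|_\infty\le M$ we get $\|g\|_{p'}\le M^{1/p}\le e$. Thus
\[
\|g'\|_2^2=\E[gg']\le e\|g'\|_p\le e(1+\log M)^{D/2}\|g'\|_2 .
\]
By Parseval's identity,
\begin{equation}\label{eq:level}
\sum_{|S|\le D}\bigl(\E[f\one_{\Omega_0}\chi_S]\bigr)^2\le\Lambda:=e^2(1+\log M)^D .
\end{equation}

\emph{Step 3: the whole space correlates with few parities.}
Call a set $S$ with $|S|\le D$ \emph{exposed} if some $f_S\in V$ with $\|f_S\|_1\le1$ has $\E[f_S\one_{\Omega_0}\chi_S]>\gamma$. Suppose that there are $\nu$ exposed sets, and form the $\nu\times\nu$ matrix $A_{S,S'}=\E[f_S\one_{\Omega_0}\chi_{S'}]$. Its rank is at most $k$ and its trace is at least $\gamma\nu$. By~\eqref{eq:level}, its squared Frobenius norm is at most $\nu\Lambda$. The trace is at most the sum of the singular values, so $\gamma\nu\le\sqrt{k\nu\Lambda}$. Hence $\nu\le k\Lambda/\gamma^2$.

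\emph{Step 4: the correction.}
If $S$ is not exposed, the functional $f\mapsto\E[f\one_{\Omega_0}\chi_S]$ has norm at most $\gamma$ on $(V,\|\cdot\|_1)$. By the Hahn--Banach theorem, it has the form $f\mapsto\E[f\zeta_S]$ with $\|\zeta_S\|_\infty\le\gamma$.\Halmos
\end{proof}

\subsection{From Measurements to Training}\label{subsec:hide}

A \emph{$(B,D,\Gamma)$-family} is a randomly chosen probability density on $\Omega$ of the form
\[
q=1+\sum_{j=1}^B\varepsilon_j\chi_{S_j},\qquad \varepsilon_j\in\{-1,1\},\quad |S_j|\le D,
\]
such that $\Pr[S_j=S]\le1/\Gamma$ for every $j$ and every $S$. We call its realizations \emph{planted densities}. In our applications the costs are a function $c(y)$ of $y\in\Omega$, and each planted density makes one decision safe.

\begin{proposition}[Hiding a planted density]\label{prop:hide}
For all $B,D\ge1$ and $\theta\in(0,1)$ there is a $\Gamma_0$ with the following property. Consider a problem with costs $c(y)$, $y\in\Omega$, in which the regret of each decision takes at most $D$ values, and a $(B,D,\Gamma)$-family with $\Gamma\ge\Gamma_0$. For every scheme with $m\le\Gamma/(\log\Gamma)^{D+1}$ outputs, there are a distribution $Q$ on $\Omega$ and a decision $a$ trained at $Q$ such that
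\begin{enumerate}
\item[(i)] $r_a$ has the same distribution under $Q$ as under $P$, and
\item[(ii)] $Q$ is within total variation distance $\theta$ of a planted density.
\end{enumerate}
\end{proposition}

\begin{proof}{Proof.}
\emph{Step 1: first-order conditions.}
For $i=1,2,\ldots$, let $u_i$ be the unique minimizer of $\E L(u,c)+\|u\|^2/i$, and let $a_i=\psi(u_i)$. There are subgradients $g_i(y)\in\partial_uL(u_i,c(y))$ with $\E g_i=-2u_i/i$. Let $V_i$ be the span of the $m$ coordinates of $g_i$ and the indicators of the level sets of $r_{a_i}$. This space contains the constants and has dimension at most $m+D$.

Suppose that a distribution $Q_i$ gives every function in $V_i$ the same expectation as $P$. Then (i) holds for $Q_i$ and $a_i$. Moreover $\E_{Q_i}g_i=-2u_i/i$, so
\begin{equation}\label{eq:stillopt}
u_i\ \text{ minimizes }\ \E_{Q_i}L(u,c)+\|u\|^2/i .
\end{equation}

\emph{Step 2: construction of $Q_i$.}
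Apply Lemma~\ref{lem:miss} to $V_i$ with $\gamma=\theta/(3B)$. There are $O(\Gamma/\log\Gamma)$ exceptional sets, with a constant that depends only on $B$, $D$ and $\theta$. By a union bound, for $\Gamma\ge\Gamma_0$ some planted density $q$ has no exceptional $S_j$. Put
\[
\tilde q=1+(1-B\gamma)\sum_{j=1}^B\varepsilon_j\bigl(\one_{\Omega_0}\chi_{S_j}-\zeta_{S_j}\bigr).
\]
Then $\tilde q-1$ is orthogonal to $V_i$, and in particular $\E\tilde q=1$. With $\zeta=\sum_j\varepsilon_j\zeta_{S_j}$, we have $|\zeta|\le B\gamma$ and
\[
\tilde q=(1-B\gamma)\bigl(q\one_{\Omega_0}+\one_{\Omega\setminus\Omega_0}\bigr)+B\gamma-(1-B\gamma)\zeta .
\]
It follows that $0\le\tilde q\le q+\one_{\Omega\setminus\Omega_0}+2B\gamma$. So $\tilde q$ is the density of a distribution $Q_i$ as in Step~1. Its total variation distance from $q$ is $\E(\tilde q-q)_+\le\gamma+2B\gamma\le\theta$.

\emph{Step 3: removing the penalty.}
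Pass to a subsequence along which $a_i=a$ is constant and $Q_i$ converges to some $Q$. There are finitely many planted densities, so (i) and (ii) hold in the limit. The values $L(u_i,c(y))$ are uniformly bounded, because $L\ge0$, $P$ has full support, and $\E L(u_i,c)\le\E L(0,c)$. For every $u$, \eqref{eq:stillopt} therefore gives
\[
\limsup_i\E_QL(u_i,c)=\limsup_i\E_{Q_i}L(u_i,c)\le\lim_i\bigl(\E_{Q_i}L(u,c)+\|u\|^2/i\bigr)=\E_QL(u,c).
\]
Hence $a$ is trained at $Q$.\Halmos
\end{proof}

\begin{remark}[Ties and nonconvex training]
The conclusion does not come from unfavorable tie-breaking, since the minimizer in~\eqref{eq:stillopt} is unique. Also, Step~2 does not use convexity. Consider any training rule whose expected update is $\E_Q[g(u,c)]\in\R^m$. Each of its rest points $u$ under $P$ is also a rest point under some $Q$ that satisfies (i) and (ii) with $a=\psi(u)$.
\end{remark}

\section{Limits of Tail-Regret Minimization}\label{sec:results}

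We first restrict the number of outputs and allow unlimited computation (Section~\ref{subsec:point}). We then restrict only the computation (Section~\ref{subsec:np}). Section~\ref{subsec:tradeoff} determines what additional outputs can achieve.

\subsection{Point Predictions Cannot Improve on Least Squares}\label{subsec:point}

\begin{theorem}[Exact limit of point predictions]\label{thm:point}
Let $\alpha,\epsilon\in(0,1)$, $h=\lceil4/\tau\rceil$ and $H=2^h$. There are shortest-path problems on series-parallel graphs, with 0/1 costs and arbitrarily large $d$, with the following property. For every scheme with at most $d^{1+1/H}$ outputs, there are a cost distribution $Q$ and a path $a$ trained at $Q$ such that
\[
T_Q(a)=\frac{1}{1-\alpha}\qquad\text{and}\qquad\OPT(Q)\le1+\epsilon .
\]
\end{theorem}

Together with~\eqref{eq:ls}, this shows that least squares is minimax optimal for the CVaR of regret among all convex methods of training a point prediction.

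\begin{proof}{Proof.}
\emph{Step 1: the network.}
Let $N$ be large and put $N_t=N^{2^{t-1}}$. Let $G_0$ be a single arc. For $t=1,\ldots,h$, a \emph{bundle} of level $t$ consists of $N_t$ pairs of copies of $G_{t-1}$, with all $2N_t$ copies in parallel. The graph $G_t$ consists of two such bundles in series. We use $G_h$, which has
\[
d=\prod_{t=1}^h4N_t=H^2N^{H-1}
\]
arcs. Give every pair of copies, at every place in $G_h$, its own sign $y_j$. The first copy of the pair is \emph{on} if $y_j=1$, and the second is on if $y_j=-1$. An arc costs $1$ if all $h$ nested copies that contain it are on, and it costs $0$ otherwise.

A path that takes a copy that is off in each of the two outermost bundles costs nothing. Thus $v^\star=0$, and regret equals cost. Every path has $H$ arcs, so its regret lies in $\{0,\ldots,H\}$.

\emph{Step 2: under $P$, every path is as risky as possible.}
A path selects two copies of $G_{h-1}$, then two copies of $G_{h-2}$ inside each of them, and so on. The selected copies form a complete binary tree of depth $h$. Its non-root nodes are governed by distinct signs, so they are on independently with probability $1/2$. The regret is the number of leaves whose whole branch is on, and its mean is $1$.

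Let $s_t$ be the probability that this number is positive in a tree of depth $t$. Then $s_0=1$ and
\[
s_t=1-(1-s_{t-1}/2)^2=s_{t-1}(1-s_{t-1}/4).
\]
Hence $1/s_t\ge1/s_{t-1}+1/4$, and $s_h\le4/h\le\tau$. By~\eqref{eq:range}, every path $a$ has $T_P(a)=1/\tau$.

\emph{Step 3: planting a safe path.}
Draw a path $w$ by choosing, independently in each bundle that it meets, the first copy of a uniformly random pair. Let $\mathcal I$ be the set of the $H-1$ internal positions of the binary tree. For $v\in\mathcal I$, let $j(v)$ and $j'(v)$ index the signs that govern the two children of $v$ on $w$. Define
\[
q_w(y)=\prod_{v\in\mathcal I}\bigl(1-y_{j(v)}y_{j'(v)}\bigr).
\]
This is the density of $P$ conditioned on exactly one child of every internal node being on. Under $q_w$, the regret of $w$ is always $1$.

\emph{Step 4: the planted parities are spread out.}
Expanding the product gives $B=2^{H-1}-1$ nonconstant parities with coefficients $\pm1$. They are indexed by the nonempty sets $A\subseteq\mathcal I$, and they have $S_A=\bigcup_{v\in A}\{j(v),j'(v)\}$.

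Fix $A$ and a position $v\in A$, which corresponds to a copy of some $G_t$ with $t\ge1$. The index of a sign identifies the place of its pair in $G_h$. So $S_A$ determines the choices at levels $h,\ldots,t+1$ that lead to $v$, as well as both choices made inside $v$. Each value of $S_A$ therefore has probability at most
\[
\frac{1}{N_h\cdots N_{t+1}\,N_t^2}=N^{-(2^h-2^t)-2^t}=N^{-H}.
\]
Thus $q_w$ is a $(B,D,\Gamma)$-family with $D=2H$ and $\Gamma=N^H$.

\emph{Step 5: conclusion.}
For large $N$ we have $d^{1+1/H}=H^{2+2/H}N^{H-1/H}\le\Gamma/(\log\Gamma)^{D+1}$. Apply Proposition~\ref{prop:hide} with $\theta=\epsilon\tau/H$. By (i) and Step~2, the trained path has $T_Q(a)=1/\tau$. By (ii), some path $w$ has regret $1$ with probability at least $1-\theta$. Taking $\eta=1$ in~\eqref{eq:cvar} gives $T_Q(w)\le1+H\theta/\tau=1+\epsilon$.\Halmos
\end{proof}

\subsection{The Same Threshold for All Efficient Algorithms}\label{subsec:np}

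One might try to avoid Theorem~\ref{thm:point} by giving up convexity or by learning the whole cost distribution. The next theorem shows that neither helps an efficient method in the worst case.

\begin{theorem}[Exact approximation threshold]\label{thm:np}
Fix $\alpha\in(0,1)$. Given a series-parallel graph and the uniform distribution $Q$ on a list of 0/1 cost vectors, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(a)] Some path has regret $1$ in every scenario.
\item[(b)] Every path has mean regret $1$, and has positive regret with probability at most $1-\alpha$.
\end{enumerate}
In case (a), $\OPT(Q)\le1$, and in case (b), $\OPT(Q)=1/(1-\alpha)$. Hence no polynomial-time algorithm guarantees a factor below $1/(1-\alpha)$, unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}{Proof.}
Consider a CNF formula with $n$ variables and $\ell$ clauses, each on three distinct variables. By \citet{Hastad01}, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $1/9$ of the clauses.

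\emph{Step 1: the base graph.}
Place in series one bundle of parallel arcs for each variable and one for each clause. A variable bundle has an arc for each of the two truth values. A clause bundle has an arc for each of the seven satisfying assignments of the clause. A path thus selects an assignment $\sigma$ of all variables and a satisfying assignment $\sigma_C$ of every clause $C$.

\emph{Step 2: the recursion.}
Let $F_0$ be a single arc with a single scenario, in which it costs $1$. Obtain $F_t$ from the base graph by replacing every arc by a copy of $F_{t-1}$. A scenario of $F_t$ is a tuple $(C,i,b,\omega,\omega')$, where $C$ is a clause, $i$ is one of its variables, $b$ is a truth value, and $\omega,\omega'$ are scenarios of $F_{t-1}$. All tuples are equally likely. The costs are as follows.
\begin{itemize}
\item In the bundle of $C$, each copy that assigns $b$ to $i$ has the costs of $\omega$.
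\item In the bundle of $i$, the copy for the value other than $b$ has the costs of $\omega'$.
\item All other arcs cost $0$.
\end{itemize}
We use $F_h$ with $h=\lceil54/\tau\rceil$. It has $(2n+7\ell)^h$ arcs and $(6\ell)^{2^h-1}$ scenarios, so the reduction takes polynomial time. In every scenario, each outermost bundle contains a copy whose costs are all zero. Thus $v^\star=0$, and regret equals cost.

\emph{Step 3: the cost of a path.}
Fix a path in $F_t$ and condition on $(C,i)$. Its cost is
\begin{equation}\label{eq:rec}
\one[\sigma_C(i)=b]\,Z+\one[\sigma(i)\ne b]\,Z',
\end{equation}
where $Z$ and $Z'$ are the costs of two fixed paths of $F_{t-1}$ under $\omega$ and $\omega'$. The variables $b$, $Z$ and $Z'$ are independent. Each indicator has mean $1/2$, so by induction every path has mean cost $1$. If $\sigma_C(i)=\sigma(i)$, then~\eqref{eq:rec} equals either $Z$ or $Z'$. Otherwise it equals $0$ or $Z+Z'$, with probability $1/2$ each.

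\emph{Step 4: the two cases.}
If the formula is satisfiable, follow one satisfying assignment in all bundles at all levels. By Step~3 and induction, this path costs $1$ in every scenario, which is case (a).

Now suppose that every assignment violates at least $1/9$ of the clauses. Then every path has $\sigma_C(i)\ne\sigma(i)$ for at least $1/27$ of the pairs $(C,i)$. Let $s_t$ be the largest probability that a path of $F_t$ has positive cost. Given a pair on which $\sigma_C$ and $\sigma$ agree, this probability is at most $s_{t-1}$. Given a pair on which they disagree, it is at most $\frac12(1-(1-s_{t-1})^2)=s_{t-1}-s_{t-1}^2/2$. Therefore $s_t\le s_{t-1}(1-s_{t-1}/54)$. As before, this gives $s_h\le54/h\le\tau$, which is case (b). The value of $\OPT(Q)$ in that case follows from~\eqref{eq:range}.\Halmos
\end{proof}

\begin{remark}[Learning and inference]
The scenarios can be sampled efficiently, and $T_Q$ can be evaluated efficiently. So a polynomial-time learner that beats $1/\tau$ from samples, with probability $2/3$, would imply $\mathrm{NP}=\mathrm{RP}$. Unlimited training time does not help if inference must be fast. Include a bundle for every possible clause on $n$ variables, so that the graph depends only on $n$, and let the formula be the context. A polynomial-size circuit that beats $1/\tau$ in every context would then imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.
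\end{remark}

\begin{remark}[Other risk measures]
Since $v^\star=0$, Theorems~\ref{thm:point} and~\ref{thm:np} also hold for the CVaR of cost. They extend to every fixed spectral risk measure $\rho(Z)=\int_0^1\varphi(t)F_Z^{-1}(t)\,dt$, where $\varphi$ is a nondecreasing density and $F_Z^{-1}$ is the quantile function. The argument in~\eqref{eq:ls} gives least squares the factor $\varphi(1^-)$. Conversely, run either construction with a small $\tau$. The risky paths have $\rho\ge\varphi(1-\tau)$, and the safe path has $\rho$ arbitrarily close to $1$. So the exact threshold is $\varphi(1^-)$, and no constant factor is possible if $\varphi$ is unbounded.
\end{remark}

\subsection{The Number of Outputs Needed to Do Better}\label{subsec:tradeoff}

We return to unrestricted decoders and consider problems whose regrets lie in $[0,1]$. A scheme is \emph{$(R,\epsilon)$-accurate} if $T_Q(a)\le R\cdot\OPT(Q)+\epsilon$ whenever $a$ is trained at $Q$.

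\begin{theorem}[Outputs versus tail regret]\label{thm:tradeoff}
Let $\alpha\in[1/2,1)$, $1\le R\le1/\tau$ and $\epsilon\in(0,1/2]$, and put $\kappa=\log(1/\tau)/\log(2R)$.
\begin{enumerate}
\item[(a)] Every problem with $d\ge2$ and regrets in $[0,1]$ has an $(R,\epsilon)$-accurate scheme with a squared loss and at most $d^{\,C_\epsilon\kappa}$ outputs. The constant $C_\epsilon$ depends only on $\epsilon$.
\item[(b)] There are such problems, with arbitrarily large $d$, on which every $(R,\epsilon)$-accurate scheme has at least $d^{\,c_0\kappa}$ outputs. The constant $c_0>0$ is absolute.
\end{enumerate}
\end{theorem}

In particular, a constant factor requires $d^{\Theta(\log(1/\tau))}$ outputs.

\begin{proof}{Proof of (a).}
\emph{Step 1: a polynomial between two hinges.}
Put $\delta=\epsilon/3$ and
\[
k=\Bigl\lceil\frac{10\log(1/(\delta\tau))}{\delta^3\log(2R)}+\frac{2\log(1/\delta)}{\delta^2}\Bigr\rceil .
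\]
Since $\kappa\ge1/2$, we have $k=O_\epsilon(\kappa)$. We claim that for every $\eta\ge0$, with $b=R\eta+\delta$, there is a polynomial $p_\eta$ of degree at most $k+1$ such that
\begin{equation}\label{eq:sandwich}
(t-b)_+-\delta\tau\le p_\eta(t)\le(t-\eta)_+\qquad\text{for }t\in[0,1].
\end{equation}
If $b\ge1$, take $p_\eta=0$. Otherwise let $\mu=(\eta+b)/2$, and let $\pi(t)$ be the probability that a $\mathrm{Binomial}(k,t)$ variable is at least $k\mu$. Take $p_\eta(t)=(t-\eta)\pi(t)$.

For $t\ge b$, Hoeffding's inequality gives $\pi(t)\ge1-e^{-k\delta^2/2}\ge1-\delta$. For $t\le\eta$, it gives $\pi(t)\le e^{-k\delta^2/2}$. In that range we also have $\pi(t)\le2^kt^{k\mu}\le2^kR^{-k\delta/2}$, because $\eta<1/R$ and $\mu\ge\delta/2$. Use the first of these two bounds if $R<2^{4/\delta}$, and the second otherwise. In both cases $\pi(t)\le(2R)^{-k\delta^3/10}\le\delta\tau$ for $t\le\eta$.

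Hence $-\delta\tau\le p_\eta(t)\le0$ for $t\le\eta$, and $0\le p_\eta(t)\le t-\eta$ for $t\ge\eta$. For $t\ge b$ we also have $p_\eta(t)\ge t-\eta-\delta\ge t-b$. This proves~\eqref{eq:sandwich}.

\emph{Step 2: the scheme.}
Let $\phi(c)$ list the monomials of degree at most $k+1$ in the $d+1$ numbers $(c,v^\star(c))$. There are at most $(d+2)^{k+1}\le d^{2k+2}$ of them. Use the loss $\|u-\phi(c)\|^2$, whose minimizing sequences converge to $\E_Q\phi$.

Regret is linear in $(c,v^\star(c))$, so $p_\eta(r_w(c))=\lambda_{w,\eta}^\top\phi(c)$ for some vector $\lambda_{w,\eta}$. The decoder minimizes $R\eta+\lambda_{w,\eta}^\top u/\tau$ over $w\in\W$ and over the multiples $\eta$ of $\delta/R$ in $[0,2]$, and it returns $w$. There are finitely many candidates. So every trained decision $a$, together with some $\eta$, minimizes
\[
J(w,\eta)=R\eta+\E_Q[p_\eta(r_w)]/\tau .
\]

\emph{Step 3: accuracy.}
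Using the threshold $b$ in~\eqref{eq:cvar} and the left inequality in~\eqref{eq:sandwich} gives $T_Q(a)\le J(a,\eta)+2\delta$. Let $w^\star$ be optimal, let $\eta^\star\in[0,1]$ be its threshold in~\eqref{eq:cvar}, and round $\eta^\star$ up to a multiple $\eta'$ of $\delta/R$. The right inequality gives
\[
J(a,\eta)\le J(w^\star,\eta')\le R\eta^\star+\delta+\E_Q(r_{w^\star}-\eta^\star)_+/\tau\le R\cdot\OPT(Q)+\delta .
\]
Thus $T_Q(a)\le R\cdot\OPT(Q)+\epsilon$.\Halmos
\end{proof}

\begin{proof}{Proof of (b).}
\emph{Step 1: the problem.}
Put $s=\lfloor\log_2(1/\tau)\rfloor\ge1$ and $k=\lceil\log_{4/3}(8R)\rceil$. Let $G_{s,N}$ consist of $s$ bundles in series, each with $N$ pairs of parallel arcs. Each pair has a sign that turns exactly one of its two arcs on. Let $\xi(y)$ be the vector that is $1/s$ on the arcs that are on, and $0$ elsewhere.

The decisions are the tensor powers $x^{\otimes k}$ of the incidence vectors $x$ of paths, and the costs are $\xi(y)^{\otimes k}$. Thus $d=(2sN)^k$ and $v^\star=0$. If $z\in\{0,1\}^s$ records which arcs of $x$ are on, and $|z|$ is its number of ones, the regret is $(|z|/s)^k$. Under $P$ it equals $1$ with probability $2^{-s}\ge\tau$, so every decision has tail regret $1$.

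\emph{Step 2: a code.}
Let $\mathcal K\subseteq\mathbb F_2^s$ be a maximal linear subspace whose nonzero vectors all have more than $s/100$ ones. By maximality, every coset of $\mathcal K$ contains a vector with at most $s/100$ ones. Therefore
\[
|\mathcal K^\perp|=2^s/|\mathcal K|\le\sum_{j\le s/100}\binom sj\le e^{s/16}.
\]
A uniform vector has more than $3s/4$ ones with probability at most $e^{-s/8}$. By a union bound, some coset $z_0+\mathcal K^\perp$ contains no such vector. The uniform distribution on this coset has density $\sum_{v\in\mathcal K}(-1)^{v\cdot(z+z_0)}$.

\emph{Step 3: conclusion.}
Choose a path $x$ by taking the first arc of a uniformly random pair in each bundle, and impose this density on its vector $z$. The result is a $(|\mathcal K|-1,\,s+1,\,N^{s/100})$-family. Under the planted density, $x^{\otimes k}$ has regret at most $(3/4)^k\le1/(8R)$.

Let $N$ be large and consider a scheme with at most $N^{s/200}$ outputs. Proposition~\ref{prop:hide} with $\theta=\tau/(8R)$ gives a trained decision with $T_Q(a)=1$, while $\OPT(Q)\le1/(8R)+\theta/\tau=1/(4R)$. Such a scheme is not $(R,1/2)$-accurate. Finally, $N^{s/200}\ge d^{\,s/(400k)}$ once $N\ge2s$, and $s/k=\Omega(\kappa)$.\Halmos
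\end{proof}

\begin{remark}[Varying contexts]\label{rem:context}
With contextual features, the scheme in (a) regresses $\phi(c)$ on the features. At the population optimum over all predictors, the guarantee holds in each context, which controls the per-instance tail. For the joint-distribution tail, choose $w$ separately in each context, but use the single $\eta$ that minimizes the average of $\min_wJ(w,\eta)$ over contexts. Step~3 then applies unchanged, with the best decision policy in place of $w^\star$.
\end{remark}

At a fixed risk level, Theorem~\ref{thm:tradeoff} gives any fixed accuracy with polynomially many outputs. The error cannot be removed entirely.

\begin{proposition}[No consistent scheme of polynomial size]\label{prop:consistency}
For all $\alpha\in(0,1)$ and $K\ge1$, there are shortest-path problems with arbitrarily large $d$ on which no scheme with at most $d^K$ outputs is Fisher consistent.
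\end{proposition}

\begin{proof}{Proof.}
Choose an integer $s>K$ so large that $\mathrm{Binomial}(s,1/2)$ has an $\alpha$-quantile $\eta\in\{1,\ldots,s-1\}$. Use the graph $G_{s,N}$ with cost $1$ on the arcs that are on. Under $P$, the regret of every path has this binomial distribution. Draw a path $w$ as in Step~3 of the proof of (b), and let $S$ be its set of signs.

The second difference of $j\mapsto(j-\eta)_+$ is the indicator of $j=\eta-1$. Taking $s-2$ further differences gives
\[
\bigl|\E[\chi_S(r_w-\eta)_+]\bigr|=2^{-s}\binom{s-2}{\eta-1}\ge2^{-s}.
\]
So one of the densities $1\pm\chi_S$ lowers the expectation of $(r_w-\eta)_+$ by at least $2^{-s}$. These densities form a $(1,\,s+1,\,N^s)$-family. Since $d=2sN$ and $s>K$, Proposition~\ref{prop:hide} applies for large $N$. With $\theta<2^{-s}/s$, it gives $T_Q(w)<T_P(w)=T_Q(a)$.\Halmos
\end{proof}

\section{Conclusion}\label{sec:conclusion}

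For expected regret, a point prediction loses nothing. For the CVaR of regret, the best factor that convex training of a point prediction can guarantee is exactly $1/(1-\alpha)$, and least squares already attains it. The same factor limits every efficient algorithm unless $\mathrm P=\mathrm{NP}$. A better guarantee for all distributions therefore needs a harder optimization problem and, with convex training, more outputs. For bounded regret and a fixed tolerance, regression on moments of the costs uses the optimal number of outputs, up to a constant in the exponent.

\paragraph{Limitations and future work.}
Our lower bounds concern the worst case, and they are compatible with the empirical gains reported by \citet{Mandi26}. They show that a guarantee explaining those gains must use properties of the data or of the feasible set. The networks in Theorem~\ref{thm:point} are very large, at least doubly exponential in $1/(1-\alpha)$, and smaller examples would be of interest. Theorem~\ref{thm:tradeoff} is tight in $\alpha$ and $R$, but we do not determine its dependence on $\epsilon$. In particular, we do not know whether polynomially many outputs can beat $1/(1-\alpha)$ with no additive tolerance.

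\end{document}
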